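\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Identification and Minimax Extrapolation of Regularly Varying Treatment Effects on Extreme Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribution studies ask how much a treatment changes an extreme outcome. Existing methods extrapolate the two potential outcome distributions separately and subtract their quantiles. This difference need not describe any unit, and its estimation error can exceed the effect. We study the mean individual effect $m(y)=\E[Y(1)-Y(0)\mid Y(0)=y]$ at levels $y$ beyond the data, under unconfoundedness and overlap. The untreated outcome must have a tail of polynomial type, but we assume neither a domain of attraction nor rank preservation. Suppose that $m$ is regularly varying and does not cancel the outcome, and that jumps from the bulk into the tail are rare. We show that $m$ is identified up to asymptotic equivalence if the conditional variance of the effect is $o(|m(y)|(y+|m(y)|))$, and that $o$ cannot be replaced by $O$. Under a polynomial second-order condition on the effect and a known propensity score, we find the minimax rate for the relative error. Given a sufficiently accurate propensity estimate, we attain this rate up to a factor $\log\log n$ without knowing any exponent, and we obtain confidence bands by undersmoothing. The method also estimates extremal quantile treatment effects in models and at levels where every estimator that handles the two arms separately fails to be uniformly consistent.
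\end{abstract}

\section{Introduction}

After an extreme event, a natural causal question is how much of it was due to some exposure. Climate scientists ask how much warming added to a record rainfall (van Oldenborgh et al., 2017), and economists ask what education adds to the wages of those who would earn the most anyway. Both questions concern particular units, and both may concern outcomes larger than any in the sample.

Let $D\in\{0,1\}$ be a treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(D)$ the observed response. Write $F_j$, $S_j=1-F_j$ and $q_j$ for the distribution, survival and quantile functions of $Y(j)$. The usual target is the quantile treatment effect (QTE)
\[
\delta(1-p)=q_1(1-p)-q_0(1-p).
\]
Under unconfoundedness, Firpo (2007) estimated it for fixed $p$, and Zhang (2018) for levels $p_n$ down to order $1/n$. Deuber, Li, Engelke and Maathuis (2024) reached the case $np_n\to0$. They assume that both potential outcomes have second-order regularly varying tails, extrapolate each quantile with a causal Hill estimator, and subtract. Recent work covers all domains of attraction (Carl et al., 2026; Miao et al., 2026), location invariance (Yu et al., 2026) and conditional quantiles (Wang et al., 2026). These methods also extrapolate each arm separately, which leaves two problems.

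The first is interpretation. The units at the top of $F_0$ need not be those at the top of $F_1$. With $V=Y(1)-Y(0)$, the effect on units whose untreated outcome is $y$ is
\begin{equation}\label{eq:m}
m(y)=\E[V\mid Y(0)=y].
\end{equation}
Exchanging the labels gives, up to sign, the effect on an event of size $y$ that occurred under treatment. The function $m$ depends on the joint law of two outcomes that are never observed together, and in general it can only be bounded (Heckman et al., 1997).

The second is accuracy. With $k$ tail observations, the error in Theorem~3 of Deuber et al.\ (2024) has order $\max_j q_j(1-p_n)\log(k/(np_n))/\sqrt{k}$. This is small relative to the outcomes, but it need not be small relative to the effect. For extreme value index $1/3$, $p_n=1/n$ and $k=n^{0.65}$, it diverges even if the treatment only adds a constant.

We address both problems by placing the extreme value assumption on the effect. Of $F_0$ we require only that $S_0(2y)/S_0(y)$ stays away from $0$ and $1$ for large $y$. Our first result concerns identification. Suppose that $m$ is regularly varying, that $\liminf m(y)/y>-1$, and that the treatment rarely moves a unit from the bulk into the tail. Then the two marginal distributions determine $m$ up to asymptotic equivalence, provided that
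\begin{equation}\label{eq:threshold}
\Var(V\mid Y(0)=y)=o\big(|m(y)|\,(y+|m(y)|)\big).
\end{equation}
If $m$ has a nonzero limit, for instance, the individual effects may have any standard deviation of order $o(\sqrt y)$. The threshold is sharp: with $O$ in place of $o$, two models can have the same marginals and effects of opposite sign (Theorem~\ref{thm:id}).

Our second result is the minimax rate. Suppose that $m(y)=ay^\zeta(1+O(y^{-\beta}))$, that \eqref{eq:threshold} and the condition on jumps hold with a factor $y^{-\beta}$ to spare, and that $S_0(y)\gtrsim y^{-1/\gamma}$. For a known propensity score, the minimax rate for $|\log(\wh m(y)/m(y))|$ is
\begin{equation}\label{eq:rate}
t_n^{-\beta}\log(y/t_n),\qquad t_n=n^{\gamma/(1+2\gamma\beta+2\gamma(1-\zeta)_+)},
\end{equation}
at every $y\ge \mathrm{e}\,t_n$ (Theorem~\ref{thm:minimax}). Hence $m(y)$ can be estimated with uniformly vanishing relative error if and only if $\log y=o(t_n^\beta)$. Knowing that $F_0$ is Pareto and that ranks are preserved does not improve the rate. With a sufficiently accurate propensity estimate, a data-driven version of our estimator loses at most a factor $\log\log n$ (Theorem~\ref{thm:adapt}), and an undersmoothed version gives confidence bands on a whole half-line (Theorem~\ref{thm:clt}).

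Applied to the rank-preserving coupling of $F_0$ and $F_1$, these results yield an estimator of the extremal QTE (Corollary~\ref{cor:qte}). Combining the arms before extrapolating is necessary. In a small parametric model with effects of index $\zeta\in[0,1)$, no difference of two arm-wise statistics is uniformly consistent in relative error once $p_n^{-\gamma(1-\zeta)}\gg\sqrt n$ (Theorem~\ref{thm:separate}). In the same model our estimator remains consistent when $\log(1/p_n)$ is a small power of $n$.

Several ingredients have precedents. The shift function is due to Doksum (1974), and Athey et al.\ (2023) exploit globally parametric effects with an unrestricted thick-tailed baseline. For infinitesimal perturbations, derivatives of quantiles are known to be conditional mean effects (Gouri\'eroux et al., 2000; Hoderlein and Mammen, 2007), and our basic expansion is a small-variance approximation in the spirit of Chesher (1991). Here the heavy tail supplies the small parameter. The balance between drift and variance in \eqref{eq:threshold} is the one that Lamperti (1960) found for Markov chains. Estimating $m$ from two marginals resembles uncoupled regression, where rates are logarithmic even for known noise (Rigollet and Weed, 2019). One of our lower bounds adapts the perturbation of Hall and Welsh (1984). To our knowledge, the threshold \eqref{eq:threshold} for causal identification and the rate \eqref{eq:rate} for $\zeta<1$ are new.

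Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:main} contains the identification results, the estimator and its asymptotic theory, and Section~\ref{sec:disc} discusses limitations. Examples are in Appendix~\ref{app:ex} and all proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Heavy Tails and Regularly Varying Effects}

Throughout, $y_0\ge1$ and $K\ge2$ are constants. Our estimators do not use them.

\begin{assumption}[Baseline]\label{ass:tail}
$S_0(y_0)\ge1/K$, and $1/K\le S_0(2y)/S_0(y)\le1-1/K$ for all $y\ge y_0$.
\end{assumption}

Every distribution with a positive extreme value index satisfies this for some $y_0$ and $K$. So does the law $P(Y(0)=2^i)=2^{-i}$, $i\ge1$, which has no density and lies in no max-domain of attraction. Define
\[
v(y)=\Var(V\mid Y(0)=y),\qquad s(y)=y+|m(y)|,\qquad r(y)=|m(y)|/s(y).
\]
Thus $s$ is the scale of the outcomes and $r$ is the relative size of the effect. The next two assumptions refer to some version of the conditional law of $V$ given $Y(0)$.

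\begin{assumption}[First-order condition on the effect]\label{ass:first}
There is a function $\eps(y)\to0$ such that, on $[y_0,\infty)$,
\begin{enumerate}
\item[i)] $m$ has constant sign, $|m|$ is regularly varying with index $\zeta\in\R$, and $m(y)\ge-(1-1/K)y$;
\item[ii)] $v(y)\le\eps(y)\,|m(y)|\,s(y)$;
\item[iii)] $P\big(Y(0)\le y,\ Y(1)>Ks(y)\big)\le\eps(y)\,r(y)\,S_0(y)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Second-order condition on the effect]\label{ass:second}
For some $\beta>0$, Assumption~\ref{ass:first} holds with $\eps(y)=Ky^{-\beta}$ and $|\zeta|\le K$. Moreover, for some $a$ with $1/K\le|a|\le K$,
\[
|m(y)/(ay^\zeta)-1|\le Ky^{-\beta},\qquad y\ge y_0 .
\]
\end{assumption}

If $F_0$ is continuous, the shift function $\Delta(y)=q_1(F_0(y))-y$ satisfies $\delta(1-p)=\Delta(q_0(1-p))$. The pair $(Y(0),\,Y(0)+\Delta(Y(0)))$ has marginals $F_0$ and $F_1$, and we call it the rank-preserving coupling. Its effect function is $\Delta$, and it satisfies Assumption~\ref{ass:first}~ii) and iii) with $\eps=0$. For this coupling the two assumptions therefore concern the marginals alone.

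\subsection{Adjustment for Confounding}

We observe $n$ independent copies of $(X,D,Y)$, where $X$ denotes covariates. Let $\Pi_j(x)=P(D=j\mid X=x)$.

\begin{assumption}\label{ass:unconf}
$(Y(0),Y(1))$ is independent of $D$ given $X$, and $\Pi_j(X)\ge1/K$ for $j=0,1$.
\end{assumption}

Given positive estimates $\wh\Pi_j$, we put
\[
\wh w_{ij}=\frac{\Ind{D_i=j}}{\wh\Pi_j(X_i)},\qquad
\wh S_j(y)=\frac1n\sum_{i=1}^n\wh w_{ij}\Ind{Y_i>y},\qquad
\xi_n=\max_{i,j}\left|\frac{\Pi_j(X_i)}{\wh\Pi_j(X_i)}-1\right|.
\]
We will require $\sqrt k\,\xi_n$ to be bounded or to vanish in probability, where $k=o(n)$ is the effective sample size. This holds in randomized experiments and whenever $\xi_n=O_p(n^{-1/2})$. Carl et al.\ (2026) use the same type of condition and discuss it for sieve estimators.

We measure relative error by $\ell(x,x')=|\log(x/x')|$, with $\ell(x,x')=\infty$ if $x/x'\le0$. A finite loss thus includes a correct sign.

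\section{Treatment Effects on Extreme Units for Heavy-Tailed Models}\label{sec:main}

\subsection{Identification}

Under Assumption~\ref{ass:unconf} the data identify $F_0$ and $F_1$. We first show, for bounded effects, why a heavy tail lets these marginals reveal individual effects. Recall that $F_0$ is long-tailed if $S_0(y+1)/S_0(y)\to1$.

\begin{proposition}\label{prop:long}
Let $F_0$ be continuous with $S_0(y)>0$ for all $y$. If $F_0$ is long-tailed, then every joint law with baseline $F_0$ and $|V|\le1$ satisfies
\[
\E[V\mid Y(0)>q_0(1-p)]-\frac1p\int_0^p\delta(1-u)\,du\to0,\qquad p\to0.
\]
Otherwise there are two such joint laws with the same marginals for which the difference of the two values of $\E[V\mid Y(0)>y]$ does not tend to zero.
\end{proposition}

The next theorem treats unbounded effects and the pointwise target \eqref{eq:m}. By the Pareto law with index $\gamma$ we mean $S_0(y)=y^{-1/\gamma}$, $y\ge1$.

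\begin{theorem}\label{thm:id}
\
\begin{enumerate}
\item[i)] Suppose that Assumption~\ref{ass:tail} holds. If two joint laws with the same marginals satisfy Assumption~\ref{ass:first}, with effect functions $m$ and $m^*$, then $m^*(y)/m(y)\to1$ as $y\to\infty$.
\item[ii)] Let $F_0$ be Pareto with index $\gamma$, and let $\zeta<1/\gamma$. There are two joint laws with baseline $F_0$ and the same $F_1$ that satisfy Assumption~\ref{ass:first}~i) and iii), satisfy ii) with a constant in place of $\eps(y)$, and have $m(y)=y^\zeta$ and $m^*(y)=cy^\zeta$ for large $y$, where $c\ne1$. If $\zeta<1$, one can take $c=-1$.
\end{enumerate}
\end{theorem}

Part i) gives the extremal QTE an individual-level meaning. Suppose that the true law satisfies Assumptions~\ref{ass:tail} and~\ref{ass:first}, that $F_0$ is continuous, and that $\Delta$ satisfies Assumption~\ref{ass:first}~i). Comparison with the rank-preserving coupling then shows that
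\[
\delta(1-p)\sim\E[V\mid Y(0)=q_0(1-p)],\qquad p\to0 .
\]

\subsection{Effect Extrapolation Estimator}

If the treatment acted by an increasing map $y\mapsto y+h(y)$, then $S_1(y+h(y))$ would equal $S_0(y)$. We impose this identity only on average over a window. Fix an infinitely differentiable probability density $\varphi$ that vanishes outside $[1,8]$ and is positive on $[2,4]$, and let $\Phi$ be its distribution function. For a threshold $t$, define
\begin{equation}\label{eq:psi}
\wh\Psi_t(h)=\int\varphi(u)\big\{\wh S_1(tu+h(tu))-\wh S_0(tu)\big\}\,du .
\end{equation}
Because of the smoothing, heterogeneity in the effects enters only through their variance, and no density is needed.

We call $h(y)=a'y^{\zeta'}$, with $a'\ne0$ and $\zeta'\in\R$, a power function. The \emph{effect extrapolation estimator} $\wh m$ is any measurably chosen power function that minimizes
\[
\max\big\{|\wh\Psi_t(h)|,\ |\wh\Psi_{16t}(h)|\big\}
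\]
up to an additive error $1/n$. The effective sample size is $k=nS_0(t)$.

\subsection{Asymptotic Properties}

The analysis has two steps. First, the population version of \eqref{eq:psi} changes sign within a narrow band around $ay^\zeta$ (Lemma~\ref{lem:pop}). Second, \eqref{eq:psi} is monotone in $h$, so $\wh m$ must meet this band in each of the two windows, and two points determine a power function (Lemma~\ref{lem:cross}).

\subsubsection{Rate of Convergence and Minimax Optimality}

In the following theorem the law may change with $n$ as long as $y_0$, $K$ and $\beta$ are fixed. The bound is therefore uniform.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{ass:tail}, \ref{ass:second} and~\ref{ass:unconf} hold, that $\sqrt k\,\xi_n=O_p(1)$, and that
\[
\eta_n:=t^{-\beta}+t^{(1-\zeta)_+}/\sqrt k\to0 .
\]
Then the exponent of $\wh m$ is $\zeta+O_p(\eta_n)$, and
\[
\sup_{y\ge t}\frac{\ell(\wh m(y),m(y))}{1+\log(y/t)}=O_p(\eta_n).
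\]
\end{theorem}

Fix $\gamma,\beta>0$ and $\zeta_0\in\R$, and take first $y_0$ and then $K$ sufficiently large. Let $\mathcal P$ consist of the laws that satisfy Assumptions~\ref{ass:tail}, \ref{ass:second} and~\ref{ass:unconf} with $\zeta\ge\zeta_0$ and with $S_0(y)\ge y^{-1/\gamma}/K$ for $y\ge y_0$.

\begin{theorem}\label{thm:minimax}
Suppose that the propensity score is known. Let
\[
t_n=n^{\gamma/(1+2\gamma\beta+2\gamma(1-\zeta_0)_+)},\qquad y_n\ge\mathrm e\,t_n,\qquad R_n=t_n^{-\beta}\log(y_n/t_n).
\]
\begin{enumerate}
\item[i)] With $t=t_n$, we have $\ell(\wh m(y_n),m(y_n))=O_p(R_n)$ uniformly over $\mathcal P$.
\item[ii)] There is $c>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P}P\big(\ell(\check m,m(y_n))\ge cR_n\big)\ge\frac14 .
\]
\item[iii)] The bound in ii) remains valid when $\Pi_1=1/2$, $F_0$ is known to be Pareto with index $\gamma$, and either of the following restrictions is added:
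\begin{enumerate}
\item[(a)] $v=0$ and $m=\Delta$ on $[y_0,\infty)$;
\item[(b)] $m$ is exactly a power function on $[y_0,\infty)$ and the probability in Assumption~\ref{ass:first}~iii) is zero. For this case we assume $\zeta_0<1/\gamma$.
\end{enumerate}
\end{enumerate}
\end{theorem}

By iii), either an inexact power law or heterogeneity of the effects suffices to force the rate. Consider an exact power with $\zeta<\min(1,1/\gamma)$ and $v(y)\lesssim y^{2\nu}$. Then $\beta=1+\zeta-2\nu$, so the minimax exponent falls to zero as $\nu$ approaches the identification threshold $(1+\zeta)/2$. For fixed $\beta$ and $\zeta$ the exponent increases with $\gamma$, so heavier tails make the effect easier to estimate.

\subsubsection{Data-Driven Choice of the Threshold}

We select the threshold by a lack-of-fit rule in the tradition of Lepskii (1991) and Grama and Spokoiny (2008). Let $\lambda=\log\log n$ and $L=\lceil(\log n)^2\rceil$. Say that a power function $h$ \emph{fits from} $l_0\in\{0,\dots,L\}$ if
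\begin{equation}\label{eq:fit}
|\wh\Psi_{16^l}(h)|\le\lambda\sqrt{\wh S_0(16^l)/n}+\lambda^2/n,\qquad l=l_0,\dots,L .
\end{equation}
Let $\wh m_{\rm ad}$ be a power function that fits from the smallest possible $l_0$, and let it be arbitrary if none fits.

\begin{theorem}\label{thm:adapt}
Suppose that Assumptions~\ref{ass:tail}, \ref{ass:second} and~\ref{ass:unconf} hold, and let
\[
t_n^*=\inf\{t\ge y_0:\ nS_0(t)\,t^{-2\beta-2(1-\zeta)_+}\le1\}.
\]
If $\sqrt{nS_0(t_n^*)}\,\xi_n=O_p(1)$, then
\[
\sup_{y\ge t_n^*}\frac{\ell(\wh m_{\rm ad}(y),m(y))}{1+\log(y/t_n^*)}=O_p\big((t_n^*)^{-\beta}\log\log n\big).
\]
\end{theorem}

If $S_0(y)\asymp y^{-1/\gamma}$, then $t_n^*$ has the order of $t_n$ in \eqref{eq:rate}.

\subsubsection{The Extremal QTE}

Given a positive estimator $\wh Q_0$ of $q_0(1-p_n)$, we estimate the extremal QTE by $\wh\delta=\wh m(\wh Q_0)$. The next result makes no assumption on the true dependence between $Y(0)$ and $Y(1)$.

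\begin{corollary}\label{cor:qte}
Let $F_0$ be continuous. Suppose that the conditions of Theorem~\ref{thm:rate} hold, with Assumption~\ref{ass:second} imposed on the rank-preserving coupling. If $q:=q_0(1-p_n)\ge t$, then
\[
\ell\big(\wh\delta,\delta(1-p_n)\big)\le O_p(\eta_n)\{1+\log(q/t)\}+\{|\zeta|+O_p(\eta_n)\}\,\ell(\wh Q_0,q).
\]
\end{corollary}

With $t=t_n$, the first term cannot be improved, by Theorem~\ref{thm:minimax}~iii)(a). Assumption~\ref{ass:tail} gives $\log q\asymp\log(1/p_n)$. Hence $\wh\delta$ is consistent in relative error if $\wh Q_0$ is and $\eta_n\log(1/p_n)\to0$. If $\zeta=0$, it suffices that $|\log\wh Q_0|=O_p(\log(1/p_n))$ in place of consistency of $\wh Q_0$. The QTE is then estimated consistently without a consistent estimate of either quantile.

Separate extrapolation cannot achieve this, whatever method is used in each arm.

\begin{theorem}\label{thm:separate}
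Let $Z$ be Fr\'echet, $P(Z\le z)=\exp(-z^{-1/\gamma})$, and let $T(y)=y+y^\zeta$ with $0\le\zeta<1$. Consider the laws of $(Y(0),Y(1))$ given by
\[
(\sigma Z,\,T(\sigma Z)),\quad1\le\sigma\le2,\qquad\text{and}\qquad(Z,\,T(2Z)).
\]
We observe independent samples of size $n$ from $F_1$ and $F_0$. Let $A$ be any statistic of the first sample and $B$ any statistic of the second. If $p_n\le1/2$ and
\[
P\left(\left|\frac{A-B}{\delta(1-p_n)}-1\right|\le\frac12\right)\ge0.9
\]
under each of these laws, then $p_n^{-\gamma(1-\zeta)}\le C\sqrt n$, where $C$ depends only on $\gamma$ and $\zeta$.
\end{theorem}

For a constant effect and $\gamma>1/2$, the failure already occurs inside the range of the data. On the other hand, these laws satisfy Assumptions~\ref{ass:tail} and~\ref{ass:second} with common constants and $\beta=1-\zeta$. The proof of Corollary~\ref{cor:qte} uses only means and variances, so it also covers two independent samples. Take for $\wh Q_0$ the scale-equivariant Weissman estimator based on $\lfloor\sqrt n\rfloor$ order statistics (de Haan and Ferreira, 2006, Theorem~4.3.8). Then, for some $c>0$, our $\wh\delta$ with $t=t_n$ is uniformly consistent whenever $np_n=O(1)$ and $\log(1/p_n)\le n^c$.

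\subsection{Variance Estimation and Confidence Bands}

Let $t_{(1)}=t$, $t_{(2)}=16t$ and $x(y)=(1,\log(y/t))^T$. Let $\wh J$ be the Jacobian at $b=0$ of the map $b\mapsto\big(\wh\Psi_{t_{(l)}}(\wh m\,\mathrm e^{b^Tx})\big)_{l=1,2}$. Let $\wh\psi_i\in\R^2$ have entries
\[
\wh\psi_{il}=\wh w_{i1}\int\varphi(u)\Ind{Y_i>t_{(l)}u+\wh m(t_{(l)}u)}\,du-\wh w_{i0}\,\Phi(Y_i/t_{(l)}).
\]
We use the sandwich estimator
\[
\wh\Sigma=\wh J^{-1}\Big(\frac1{n^2}\sum_{i=1}^n\wh\psi_i\wh\psi_i^T\Big)\wh J^{-T},\qquad\wh\sigma^2(y)=x(y)^T\wh\Sigma\,x(y).
\]

\begin{theorem}\label{thm:clt}
Suppose that the conditions of Theorem~\ref{thm:rate} hold, that $\sqrt k\,\xi_n=o_p(1)$, and that $\sqrt k\,t^{-\beta-(1-\zeta)_+}\to0$. Then, for every sequence $y_n\ge t$,
\[
\frac{\log(\wh m(y_n)/m(y_n))}{\wh\sigma(y_n)}\xrightarrow{D}\mathcal N(0,1).
\]
Moreover, if $c_\alpha^2$ is the $(1-\alpha)$-quantile of the $\chi^2_2$ distribution, then
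\[
\liminf_{n\to\infty}P\big(\ell(\wh m(y),m(y))\le c_\alpha\wh\sigma(y)\text{ for all }y\ge t\big)\ge1-\alpha .
\]
\end{theorem}

There is no upper limit on $y_n$. The band widens in proportion to $1+\log(y/t)$, and it remains valid at levels where consistent estimation is impossible.

\section{Discussion}\label{sec:disc}

Under our assumptions, a heavy tail makes the effect on extreme units identifiable, and the effect can be extrapolated without extrapolating either outcome distribution. The price is Assumption~\ref{ass:first}, whose parts ii) and iii) concern the joint law and cannot be checked from the marginals. Theorem~\ref{thm:id}~ii) shows that the order in ii) cannot be relaxed. In particular, a proportional effect with a nondegenerate random multiplier is not covered. If the multiplier is a function of $X$, Theorem~\ref{thm:id} can be applied to the conditional laws given $X=x$.

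Several questions remain open. Our optimality results concern rates, and two windows are unlikely to give the best constant. We have not shown that the factor $\log\log n$ is necessary, and the bands of Theorem~\ref{thm:clt} require a deterministic undersmoothed threshold. We have also not studied finite-sample performance. The window lengths were chosen to keep the proofs simple, and shorter windows would be needed in applications.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Athey, S., Bickel, P.~J., Chen, A., Imbens, G.~W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B} 85, 1615--1638.
\item Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Carl, D.~L., Padoan, S.~A. and Rizzelli, S. (2026). Tail-based treatment effects under general domains of attraction: an integrated asymptotic framework. arXiv:2612.21045.
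\item Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Deuber, D., Li, J., Engelke, S. and Maathuis, M.~H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2110.06627.
\item Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. \emph{Ann. Statist.} 2, 267--277.
\item Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} 75, 259--276.
\item Gouri\'eroux, C., Laurent, J.-P. and Scaillet, O. (2000). Sensitivity analysis of values at risk. \emph{J. Empir. Finance} 7, 225--245.
\item Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle estimation. \emph{Ann. Statist.} 36, 1619--1648.
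\item Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Heckman, J.~J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. \emph{Rev. Econ. Stud.} 64, 487--535.
\item Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica} 75, 1513--1518.
\item Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. \emph{J. Math. Anal. Appl.} 1, 314--330.
\item Lepskii, O.~V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Miao, Z., Chen, L., Wang, L. and Li, D. (2026). Estimation and inference for extremal quantile treatment effects under general tail conditions. arXiv:2612.24733.
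\item Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8, 691--717.
\item van Oldenborgh, G.~J. et al. (2017). Attribution of extreme rainfall from Hurricane Harvey, August 2017. \emph{Environ. Res. Lett.} 12, 124009.
\item Wang, X., Cai, J.-J., Wang, H.~J., Shi, J.~Q. and Tang, Y. (2026). Causal inference for heterogeneous extreme quantiles with heavy-tailed outcomes. arXiv:2609.03933.
\item Yu, X., Huang, S., Liu, J., Tang, J., Wang, B., Zhang, Y. and Zhao, T. (2026). A location-invariant estimator of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2609.04018.
\item Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Ann. Statist.} 46, 3707--3740.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{Examples Satisfying Assumption~\ref{ass:second}}\label{app:ex}

\begin{example}[Heterogeneous additive effects]\rm
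Let $m(y)=a+O(1/y)$ with $a\ne0$, let $v$ be bounded, and let $P(V>y)=O(y^{-2}S_0(y))$. The dependence between $V$ and $Y(0)$ is otherwise arbitrary. Here $r(y)\asymp1/y$, and the event in Assumption~\ref{ass:first}~iii) implies $V>y$. So Assumption~\ref{ass:second} holds with $\zeta=0$ and $\beta=1$, and $t_n^{-\beta}=n^{-\gamma/(1+4\gamma)}$.
\end{example}

\begin{example}[Noise larger than the mean effect]\rm
Let $Y(0)\ge1$ and $V=aY(0)^\zeta+Y(0)^\nu U$, where $a\neq0$, $U$ is bounded and $\E[U\mid Y(0)]=0$. If $\zeta<1$ and $2\nu<1+\zeta$, then Assumption~\ref{ass:second} holds with $\beta=1+\zeta-2\nu$. This range includes values $\nu>\zeta$.
\end{example}

\begin{example}[Two second-order tails]\rm
Let $F_0$ be continuous and $q_j(1-p)=c_jp^{-\gamma_j}(1+O(p^b))$ with $b>0$. Such an expansion holds in the model of Deuber et al.\ (2024) when both second-order parameters are negative. Label the arms so that $\gamma_1\ge\gamma_0$. Then
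\[
y+\Delta(y)=c_1(y/c_0)^{\gamma_1/\gamma_0}\big(1+O(y^{-b/\gamma_0})\big).
\]
If $\gamma_1=\gamma_0$ and $c_1\ne c_0$, the rank-preserving coupling satisfies Assumption~\ref{ass:second} with $\zeta=1$ and $\beta=b/\gamma_0$. Then $t_n^{-\beta}$ is the rate $n^{-b/(1+2b)}$ of Hall and Welsh (1984). If $\gamma_1>\gamma_0$, it does so with $\zeta=\gamma_1/\gamma_0$ and $\beta=\min(b/\gamma_0,\zeta-1)$.
\end{example}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:long}}

Let $q=q_0(1-p)$. Since $|V|\le1$, Fubini's theorem gives
\[
\E\big[(Y(1)-q)_+-(Y(0)-q)_+\big]=\int_q^\infty\{S_1(z)-S_0(z)\}\,dz ,
\]
which depends only on the marginals. The variable in brackets differs from $V\Ind{Y(0)>q}$ by at most $\Ind{|Y(0)-q|\le1}$. For long-tailed $F_0$, this indicator has expectation $o(p)$. The same argument applies to the rank-preserving coupling, because $|\delta|\le1$. Subtracting the two results and dividing by $p$ proves the first claim.

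Now suppose that $F_0$ is not long-tailed. Then $S_0(y+1/3)/S_0(y)\not\to1$, so there are $c>0$ and disjoint intervals $I_i=(x_i,x_i+1/3]$, with $x_i\to\infty$, such that $P(Y(0)\in I_i)\ge cS_0(x_i)$. Split $I_i$ at a conditional median $z_i$ into a lower half $I_i^-$ and an upper half $I_i^+$. Let $u=\pm1/2$ on $I_i^\pm$ and $u=0$ elsewhere.

If $Y(0)$ lies in one half of some $I_i$, draw $Y'$ from $F_0$ conditioned on the other half. Otherwise set $Y'=Y(0)$. Then $Y'\sim F_0$, so the choices $Y(1)=Y(0)+u(Y(0))$ and $Y(1)=Y'+u(Y')$ have the same marginals. In both cases the effect is bounded by $1$, has mean zero on each $I_i$, and vanishes elsewhere. On $I_i^+$ the first effect equals $1/2$ and the second is at most $-1/2$. The two values of $\E[V\mid Y(0)>z_i]$ therefore differ by at least $P(Y(0)\in I_i^+)/S_0(z_i)\ge c/2$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

We first set up notation and prove three lemmas, which are also used later. Suppose that Assumptions~\ref{ass:tail} and~\ref{ass:first} hold and that $t$ is large. Abbreviate $S=S_0(t)$, $s=s(t)$ and $r=r(t)$. We treat two cases together.
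\begin{itemize}
\item Under Assumption~\ref{ass:second}, let $h_0(y)=ay^\zeta$, and let $\eps_t$ denote a quantity bounded by $Ct^{-\beta}$. The constants $c,C$, and the meaning of ``large'', depend only on $y_0,K,\beta$ and $\varphi$.
\item Under Assumption~\ref{ass:first} alone, let $h_0(y)=m(t)(y/t)^\zeta$, and let $\eps_t$ denote a quantity tending to zero. Constants may then depend on the law.
\end{itemize}
Fix $\iota>0$ with $2^\iota(1-1/K)<1$. For every fixed $\Lambda>1$ and all $y\in[t/\Lambda,\Lambda t]$,
\begin{equation}\label{eq:local}
S_0(y)\asymp S,\qquad s(y)\asymp s,\qquad r(y)\asymp r,\qquad|m(y)/h_0(y)-1|\le\eps_t .
\end{equation}
For all $y\ge t$,
\begin{equation}\label{eq:potter}
s(y)\ge c\,s\,(y/t)^{1/2},\qquad r(y)\le C\,r\,(y/t)^\iota .
\end{equation}
The claim for $S_0$ follows from Assumption~\ref{ass:tail}. In the first case the others follow from $s(y)\asymp y^{\max(1,\zeta)}$ and $r(y)\asymp y^{-(1-\zeta)_+}$. In the second they follow from the uniform convergence theorem and Potter's bounds (Bingham et al., 1987, Theorems~1.5.2 and~1.5.6).

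For $b\in\R^2$, put $h_b(y)=h_0(y)\,\mathrm e^{b^Tx(y)}$ and $T_b(y)=y+h_b(y)$. There is $b_0>0$ such that
\begin{equation}\label{eq:T}
T_b(y)\asymp s,\qquad T_b'(y)\asymp s/t,\qquad|b|\le b_0,\quad t/4\le y\le512t .
\end{equation}
To see this, let $\omega=h_b(y)/y$. Then $T_b=y(1+\omega)$, $T_b'=1+(\zeta+b_2)\omega$ and $s/t\asymp1+|\omega|$. By Assumption~\ref{ass:first}~i), $\omega\ge-1+1/(2K)$ for small $b_0$, which gives the first relation. For the second there are three cases. If $\zeta\le1/2$, then $\omega\to0$. If $\zeta>1/2$ and $\omega>0$, the claim is immediate. If $\zeta>1/2$ and $\omega<0$, then $\zeta\le1$, and $T_b'\ge1/(4K)$ for $b_0\le1/(4K)$. The same argument shows that $T_0$ is increasing on $[t/\Lambda,\Lambda t]$ for fixed $\Lambda$ and large $t$.

For $l=1,2$, define
\[
G_{b,l}(z)=\int\varphi(u)\Ind{z>T_b(t_{(l)}u)}\,du .
\]
After decreasing $b_0$, this function equals $0$ for $z\le T_0(t/2)$, equals $1$ for $z\ge T_0(256t)$, and equals $\Phi(T_b^{-1}(z)/t_{(l)})$ in between. The rescaled map $(b,u)\mapsto T_b(tu)/s$ has bounded derivatives of each order, and its $u$-derivative is bounded below by \eqref{eq:T}. Every derivative that involves $b$ is $O(r)$, since $h_b/s=O(r)$. Implicit differentiation therefore gives, for $i=0,1,2$ and $|b|\le b_0$,
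\begin{equation}\label{eq:G}
|\partial_z^iG_{b,l}|\le Cs^{-i},\qquad|\partial_z^i\partial_bG_{b,l}|\le Crs^{-i},\qquad|\partial_b^2G_{b,l}|\le Cr .
\end{equation}

The first lemma says that smooth test functions cannot distinguish $Y(1)$ from $T_0(Y(0))$ at the scale of the effect. Let $\bar Y$ be $Y(0)$ clipped to $[t/2,256t]$.

\begin{lemma}\label{lem:transport}
Let $g$ be twice continuously differentiable, zero on $(-\infty,T_0(t/2)]$ and constant on $[T_0(256t),\infty)$, with $|g^{(i)}|\le s^{-i}$ for $i=0,1,2$. Then
\[
\big|\E g(Y(1))-\E g(T_0(\bar Y))\big|\le\eps_t\,rS .
\]
Moreover, $S_1(T_0(t/2))\le CS$.
\end{lemma}

\begin{proof}
By \eqref{eq:potter} and \eqref{eq:T}, we can fix $\Lambda\ge512$ such that $Ks(t/\Lambda)\le T_0(t/2)$, and such that $s(y)\ge4KT_0(256t)$ for all $y>\Lambda t$. Let $\mu(y)=y+m(y)$. Assumption~\ref{ass:first}~i) gives $\mu(y)\ge s(y)/(2K)$. We split according to the value of $Y(0)$.

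If $Y(0)\le t/\Lambda$, then $g(T_0(\bar Y))=0$ and $|g(Y(1))|\le\Ind{Y(1)>Ks(t/\Lambda)}$. By Assumption~\ref{ass:first}~iii) and \eqref{eq:local}, this region contributes at most $\eps_trS$. The same bound gives $S_1(T_0(t/2))\le S_0(t/\Lambda)+\eps_trS\le CS$.

If $Y(0)=y\in(t/\Lambda,\Lambda t]$, then $g(T_0(\bar Y))=g(T_0(y))$. Expand $g$ around $\mu(y)$. The linear term has conditional mean zero, so
\[
\big|\E[g(Y(1))\mid Y(0)=y]-g(T_0(y))\big|\le\frac{v(y)}{2s^2}+\frac{|m(y)-h_0(y)|}{s}\le\eps_tr .
\]
This region has probability at most $CS$.

If $Y(0)=y>\Lambda t$, the two values of $g$ differ only when $Y(1)<T_0(256t)\le\mu(y)/2$. By Chebyshev's inequality, this has conditional probability at most $4v(y)/\mu(y)^2\le16K^2\eps(y)r(y)$. By \eqref{eq:potter} and Assumption~\ref{ass:tail}, the contribution is at most
\[
\eps_t\,r\sum_{i\ge0}2^{(i+1)\iota}S_0(2^it)\le C\eps_t\,rS. \qedhere
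\]
\end{proof}

Let $\Psi_t(h)$ be \eqref{eq:psi} with $S_j$ in place of $\wh S_j$. Let $\Psi(b)\in\R^2$ have entries
\[
\Psi_{t_{(l)}}(h_b)=\E G_{b,l}(Y(1))-\E\Phi(Y(0)/t_{(l)}),\qquad l=1,2,
\]
and define $\wh\Psi(b)$ in the same way from $\wh\Psi_{t_{(l)}}(h_b)$.

\begin{lemma}\label{lem:pop}
For $|b|\le b_0$,
\[
\Psi(b)=rS\{Jb+O(\eps_t+|b|^2)\},\qquad\partial_b\Psi(0)=rS\{J+O(\eps_t)\}.
\]
Here $J=J(t)$ has rows $-\sgn(m)\,c_l\,(1,x_l)$, where $c_l\in[c,C]$, $x_1\in[0,\log8]$ and $x_2\in[\log16,\log128]$. In particular, $J$ and $J^{-1}$ are bounded.
\end{lemma}

\begin{proof}
We have $G_{0,l}(T_0(\bar Y))=\Phi(Y(0)/t_{(l)})$. Hence Lemma~\ref{lem:transport} and \eqref{eq:G} give $|\Psi(0)|\le\eps_trS$. Next, for $y\in[t/2,256t]$,
\[
\partial_bG_{0,l}(T_0(y))=-\varphi(y/t_{(l)})\,\frac{h_0(y)}{t_{(l)}T_0'(y)}\,x(y)^T .
\]
Define the $l$-th row of $rSJ$ as the expectation of this expression at $y=\bar Y$. The fraction has the sign of $m$ and has order $r$. Also $\E\varphi(Y(0)/t_{(l)})\asymp S$, because $P(2t_{(l)}<Y(0)\le4t_{(l)})\ge cS$. This gives the stated form of $J$.

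Applying Lemma~\ref{lem:transport} to the components of $\partial_bG_{0,l}/(Cr)$ gives the formula for $\partial_b\Psi(0)$. Finally, $|\partial_b^2\Psi(b)|\le CrS_1(T_0(t/2))\le CrS$, and Taylor's theorem completes the proof.
\end{proof}

The third lemma lowers the mean effect without changing either marginal. It uses random swaps that satisfy detailed balance.

\begin{lemma}\label{lem:swap}
Let $Y(0)$ be Pareto with index $\gamma$, and let $\zeta<1/\gamma$, $\beta\ge0$, $\theta>0$ and $y_1\ge2$. Let $T$ and $d$ be measurable functions with $0\le d(y)\le\theta y^{\zeta-\beta}$ for $y\ge y_1$, and put
\[
g(y)=\sum_{i\ge0}2^{-i/\gamma}d(2^iy),\qquad y\ge y_1 .
\]
Suppose that $T(y)-T(y/2)\asymp y+y^\zeta$ wherever $g(y)>0$. Suppose also that $\theta$ is small enough, or that $\zeta<1$ and $y_1$ is large enough. Then there is $Y'\sim F_0$ with $Y'\le2Y(0)$ such that, for $y\ge y_1$,
\begin{align*}
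\E[T(Y')\mid Y(0)=y]&=T(y)-d(y),\\
\Var(T(Y')\mid Y(0)=y)&\le C\theta y^{\zeta-\beta}(y+y^\zeta).
\end{align*}
\end{lemma}

\begin{proof}
Since $\zeta<1/\gamma$, we have $g(y)\le C\theta y^{\zeta-\beta}$. Let $\pi(y)=g(y)/\{T(y)-T(y/2)\}$ if $y\ge y_1$ and $g(y)>0$, and let $\pi(y)=0$ otherwise. Then $\pi(y)\le C\theta y^\zeta/(y+y^\zeta)$, so $\pi\le1/2$ under either hypothesis.

Given $Y(0)=y$, let $Y'=y/2$ with probability $\pi(y)$, let $Y'=2y$ with probability $2^{-1/\gamma}\pi(2y)$, and let $Y'=y$ otherwise. The Pareto density $f$ satisfies $2f(2y)=2^{-1/\gamma}f(y)$. The flows from $y$ to $2y$ and from $2y$ to $y$ are therefore equal, and $Y'\sim F_0$.

For $y\ge y_1$, the conditional mean of $T(Y')-T(y)$ is $-g(y)+2^{-1/\gamma}g(2y)=-d(y)$. Its conditional second moment is at most $g(y)\{T(y)-T(y/2)\}+g(2y)\{T(2y)-T(y)\}$, which gives the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
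i) Fix a small $\theta>0$, and take $h_0(y)=m(t)(y/t)^\zeta$. Let $h_-$ and $h_+$ be the smaller and the larger of the functions $\mathrm e^{\pm\theta}h_0$. Lemma~\ref{lem:pop} with $b=(\pm\theta,0)$ gives $\Psi_t(h_-)>0>\Psi_t(h_+)$ for large $t$. The same holds for the functions $h_0^*$ and $h^*_\pm$ built from the second law.

The functional $\Psi_t$ depends only on the marginals. It is nonincreasing in $h$ and uses $h$ only on $[t,8t]$. Hence $h^*_-<h_+$ at some point of this window, and $h_-<h^*_+$ at some point. So $m$ and $m^*$ have the same sign, and the ratio
\[
\frac{h_0^*(y)}{h_0(y)}=\frac{m^*(t)}{m(t)}\Big(\frac yt\Big)^{\zeta^*-\zeta}
\]
is below $\mathrm e^{2\theta}$ at one point of the window and above $\mathrm e^{-2\theta}$ at another. Thus $m^*(t)/m(t)$ stays away from $0$ and $\infty$, which forces $\zeta^*=\zeta$. The ratio is then constant in $y$, so $\ell(m^*(t),m(t))<2\theta$ for all large $t$. As $\theta$ is arbitrary, the claim follows.

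ii) Let $T(y)=y+y^\zeta$, so that $T(y)-T(y/2)\asymp y+y^\zeta$ for large $y$. The first law is $Y(1)=T(Y(0))$. The second is $Y(1)=T(Y')$, with $Y'$ from Lemma~\ref{lem:swap} for $\beta=0$ and $d(y)=\theta y^\zeta$. We take $\theta=2$ if $\zeta<1$, and $\theta$ small otherwise. The marginals agree, $m^*(y)=(1-\theta)y^\zeta$ for large $y$, and the variance is $O(y^\zeta(y+y^\zeta))$. Since $Y'\le2Y(0)$, the event in Assumption~\ref{ass:first}~iii) is empty when $K$ is large.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:qte}}

From now on $h_0(y)=ay^\zeta$. Let $w_{ij}$ be the weights with the true propensity score, and mark the statistics built from them with a tilde. Assumption~\ref{ass:unconf} gives $0\le w_{ij}\le K$ and $\E[w_{ij}g(Y_i)]=\E g(Y(j))$ for bounded $g$. Put
\[
N_t=\frac1n\sum_{i=1}^n\big(w_{i1}\Ind{Y_i>T_0(t/2)}+w_{i0}\Ind{Y_i>t}\big).
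\]
Lemma~\ref{lem:transport} gives $\E N_t\le CS$. For $|b|\le b_0$, each summand of $\wt\Psi(b)$ is bounded entrywise by the corresponding summand of $N_t$. Hence
\begin{equation}\label{eq:stoch}
\E|\wt\Psi(b)-\Psi(b)|^2\le CS/n,\qquad|\wh\Psi(b)-\wt\Psi(b)|\le C\xi_nN_t .
\end{equation}

\begin{lemma}\label{lem:cross}
Under the conditions of Theorem~\ref{thm:rate}, $\wh\Psi(0)=O_p(rS\eta_n)$. Let $\eta_n'\to0$ with $\eta_n'\ge c\eta_n$, and let $h$ be a data-dependent power function with
\[
|\wh\Psi_t(h)|+|\wh\Psi_{16t}(h)|=O_p(rS\eta_n').
\]
Then, with probability tending to one, $h=h_b$ for some $b$, and $b=O_p(\eta_n')$.
\end{lemma}

\begin{proof}
Note that $\sqrt{S/n}=S/\sqrt k\le CrS\eta_n$ and that $\xi_nN_t=O_p(S/\sqrt k)$. The first claim thus follows from Lemma~\ref{lem:pop} and \eqref{eq:stoch}. For fixed $M$, the same results give
\[
\wh\Psi_{t_{(l)}}\big(\mathrm e^{\pm M\eta_n'}h_0\big)=rS\eta_n'\{\mp\sgn(m)\,c_lM+O_p(1)\},
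\]
where the asymptotic bound on the $O_p(1)$ term does not depend on $M$. So, for large $M$ and with probability arbitrarily close to one, $\wh\Psi_{t_{(l)}}(h)$ lies strictly between these two values for both $l$.

The weights are nonnegative, so $\wh\Psi_{t_{(l)}}$ is nonincreasing in its argument. On the window $[t_{(l)},8t_{(l)}]$, the continuous function $h/h_0$ can therefore be neither everywhere at least $\mathrm e^{M\eta_n'}$ nor everywhere at most $\mathrm e^{-M\eta_n'}$. It takes a value between these numbers at some point of each window. In particular $h/h_0>0$, so $h=h_b$ for some $b$. The function $b^Tx(y)$ is affine in $\log y$ and is bounded by $M\eta_n'$ at two points of $[t,128t]$ whose ratio is at least $2$. Hence $|b|\le CM\eta_n'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The criterion at $\wh m$ exceeds its value at $h_0$ by at most $1/n$, and $1/n\le\sqrt{S/n}$ because $k\to\infty$. Lemma~\ref{lem:cross} therefore gives $\wh m=h_{\wh b}$ with $\wh b=O_p(\eta_n)$. The exponent of $\wh m$ is $\zeta+\wh b_2$. Uniformly in $y\ge t$, Assumption~\ref{ass:second} gives
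\begin{equation}\label{eq:decomp}
\log\frac{\wh m(y)}{m(y)}=\wh b^Tx(y)+O(t^{-\beta}),
\end{equation}
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qte}]
The conclusions of Lemmas~\ref{lem:transport} and~\ref{lem:pop} concern only $F_0$ and $F_1$, so they may be derived from the rank-preserving coupling. The bounds \eqref{eq:stoch} use only these conclusions and Assumption~\ref{ass:unconf}. Theorem~\ref{thm:rate} therefore holds with $\Delta$ in place of $m$. It remains to note that $\delta(1-p_n)=\Delta(q)$ and $\ell(\wh m(\wh Q_0),\wh m(q))=|\zeta+\wh b_2|\,\ell(\wh Q_0,q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

On $\mathcal P$ we have $k\ge nt_n^{-1/\gamma}/K$ and $(1-\zeta)_+\le(1-\zeta_0)_+$. Hence $\eta_n\le Ct_n^{-\beta}$, and i) follows from Theorem~\ref{thm:rate}. Since iii)(a) implies ii), it remains to prove iii). Write $\zeta=\zeta_0$ and $t=t_n$. Let $D$ be a fair coin independent of the outcomes, and let $F_0$ be Pareto with index $\gamma$.

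\medskip\noindent\emph{Two laws for case (a).}
Fix a smooth convex function $\chi$ with $\chi(z)=0$ for $z\le0$ and $\chi(z)=z-1/2$ for $z\ge1$. Let $\eps_n=\theta t^{-\beta}$, where $\theta>0$ is a small constant. For $u\in[0,\eps_n]$, put
\[
m^u(y)=y^\zeta\exp\{u\chi(\log(y/t))\},\qquad T^u(y)=y+m^u(y).
\]
Under $P_0$ let $Y(1)=T^0(Y(0))$, and under $P_1$ let $Y(1)=T^{\eps_n}(Y(0))$. Define
\[
h_*(y)=y^\zeta\exp\{\eps_n(\log(y/t)-1/2)\}.
\]
This power function has exponent $\zeta+\eps_n$, and its coefficient tends to $1$. It equals $m^{\eps_n}$ on $[\mathrm et,\infty)$. For $1\le y\le\mathrm et$, the bounds $0\le\chi'\le1$ give
\begin{equation}\label{eq:gap}
0\le\log\frac{m^{\eps_n}(y)}{h_*(y)}\le\eps_n\log\frac{\mathrm et}{y}\le C\theta y^{-\beta}.
\end{equation}
Both maps $T^0$ and $T^{\eps_n}$ are increasing beyond a fixed point and bounded before it. So, for large $n$, both laws lie in $\mathcal P$ and satisfy (a). Their effect functions are separated at $y_n$ by
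\begin{equation}\label{eq:sep}
\ell(h_*(y_n),y_n^\zeta)=\eps_n\{\log(y_n/t)-1/2\}\ge\theta R_n/2 .
\end{equation}

\medskip\noindent\emph{The Hellinger distance.}
The part of $F_1$ that comes from $\{Y(0)\le t\}$ is the same under both laws. Given $Y(0)>t$, the variable $Z=\log(Y(0)/t)$ is exponential with mean $\gamma$. Let $H_u(z)=\log T^u(t\mathrm e^z)$, and let $\rho=m^u/T^u\in(0,1)$, evaluated at $t\mathrm e^z$. Then
\[
\partial_uH_u=\rho\chi,\qquad\partial_zH_u=1+\rho(\zeta-1+u\chi'),\qquad\partial_z\rho=\rho(1-\rho)(\zeta-1+u\chi').
\]
We have $\partial_zH_u\ge1/2$ for large $n$. This is clear if $\zeta\ge1/2$, and otherwise $\rho\to0$ uniformly. Hence $H_u$ maps $(0,\infty)$ diffeomorphically onto a half-line that does not depend on $u$.

The density $f_u$ of $H_u(Z)$ at the point $H_u(z)$ is $\gamma^{-1}\mathrm e^{-z/\gamma}/\partial_zH_u(z)$. Its score with respect to $u$ at that point is $W/\gamma-\partial_zW$, where $W=\partial_uH_u/\partial_zH_u$. The displayed derivatives give
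\[
|W|+|\partial_zW|\le C\rho\,(1+z)\le Ct^{-(1-\zeta)_+}\mathrm e^{\eps_nz}(1+z).
\]
The Fisher information is therefore at most $Ct^{-2(1-\zeta)_+}$ for large $n$. By the Cauchy--Schwarz inequality, $\int(\sqrt{f_{\eps_n}}-\sqrt{f_0})^2\le C\eps_n^2t^{-2(1-\zeta)_+}$. Multiplying by $S_0(t)$, we see that the squared Hellinger distance between the two versions of $F_1$ is at most
\[
C\theta^2\,t^{-2\beta-2(1-\zeta)_+-1/\gamma}=C\theta^2/n .
\]
For small $\theta$, the two laws of the sample are thus within total variation distance $1/2$. By \eqref{eq:sep} and the triangle inequality for $\ell$, every estimator has loss at least $\theta R_n/4$ with probability at least $1/4$ under one of them. This proves (a).

\medskip\noindent\emph{Case (b).}
The law $P_0$ already satisfies (b). We modify $P_1$ by Lemma~\ref{lem:swap}, with $y_1=y_0$, $T=T^{\eps_n}$ and $d=m^{\eps_n}-h_*$. By \eqref{eq:gap}, $0\le d(y)\le C\theta y^{\zeta-\beta}$. Both $d$ and $g$ vanish on $[\mathrm et,\infty)$. On $[1,\mathrm et]$, the functions $m^{\eps_n}$ and $h_*$ equal $y^\zeta(1+o(1))$ uniformly, so the hypothesis on $T$ holds.

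Let $P_1'$ be the law with $Y(1)=T(Y')$. Its effect function is exactly $h_*$ on $[y_0,\infty)$. Its conditional variance vanishes beyond $\mathrm et$ and is at most $C\theta y^{-\beta}h_*(y)(y+h_*(y))$ before that point. Since $Y'\le2Y(0)$ and $m^{\eps_n}\le Ch_*$, the event in Assumption~\ref{ass:first}~iii) is empty for large $K$. Thus $P_1'$ lies in $\mathcal P$ and satisfies (b). It has the same observed law and the same value $m(y_n)$ as $P_1$, so the same lower bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Let $l^*$ be the smallest integer with $16^{l^*}\ge t_n^*$, and write $S^{(l)}=S_0(16^l)$. Assumption~\ref{ass:tail} bounds $S_0$ below by a power, so $n^c\le t_n^*\le n^C$ for large $n$. In particular $l^*+1\le L$. The definition of $t_n^*$ and Assumption~\ref{ass:tail} give
\begin{equation}\label{eq:balance}
\sqrt{nS^{(l)}}\;16^{-l(\beta+(1-\zeta)_+)}\ \begin{cases}\le1,&l\ge l^*,\\ \ge c,&l=l^*.\end{cases}
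\end{equation}
It follows that $nS^{(l^*)}\ge n^c$, and hence $\xi_n=o_p(1)$. Lemma~\ref{lem:pop} and \eqref{eq:balance} give $|\Psi_{16^l}(h_0)|\le C\sqrt{S^{(l)}/n}$ for all $l\ge l^*$.

The averages $\wt\Psi_{16^l}(h_0)$, $\wt S_0(16^l)$ and $N_{16^l}$ have bounded summands with second moments at most $CS^{(l)}$. Apply Bernstein's inequality and a union bound, noting that $\log L\asymp\lambda$. With probability tending to one, all three deviate from their means by at most
\[
C\big(\sqrt{\lambda S^{(l)}/n}+\lambda/n\big),\qquad l^*\le l\le L .
\]
On this event, if also $\xi_n\le1/2$, the right-hand side of \eqref{eq:fit} is of exact order $\lambda\sqrt{S^{(l)}/n}+\lambda^2/n$. Moreover, uniformly over these $l$,
\[
\xi_nN_{16^l}\le C\xi_n(S^{(l)}+\lambda/n)=O_p(1)\big(\sqrt{S^{(l)}/n}+\lambda/n\big).
\]
Since $\lambda\to\infty$, the function $h_0$ fits from $l^*$ with probability tending to one. Then $\wh m_{\rm ad}$ also satisfies \eqref{eq:fit} at $l^*$ and $l^*+1$.

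Put $t=16^{l^*}$. By \eqref{eq:balance}, $\eta_n\asymp t^{-\beta}$, and the two tolerances are at most $CrS\lambda t^{-\beta}$. Lemma~\ref{lem:cross} with $\eta_n'=\lambda t^{-\beta}$ gives $\wh m_{\rm ad}=h_b$ with $b=O_p(\lambda t^{-\beta})$. Since $t_n^*\le t\le16t_n^*$, the claim follows as in \eqref{eq:decomp}. \qed

\subsection{Proof of Theorem~\ref{thm:separate}}

Let $q\asymp p_n^{-\gamma}$ be the $(1-p_n)$-quantile of $Z$. Under the law $P_\sigma$ with parameter $\sigma$, the QTE is $(\sigma q)^\zeta\le2q^\zeta$. So $|A-B|\le3q^\zeta$ with probability at least $0.9$. As $A$ and $B$ are independent, there is a number $z_\sigma$ with
\[
P_\sigma(|A-z_\sigma|\le3q^\zeta)\ge0.9 .
\]
The Gumbel variable $\log Z$ has finite Fisher information for location. The treated samples under $\sigma$ and $\sigma'$ are therefore within total variation distance $1/2$ when $|\sigma-\sigma'|\le c/\sqrt n$. In that case the two displayed events intersect, so $|z_\sigma-z_{\sigma'}|\le6q^\zeta$. Summing along a grid gives $|z_2-z_1|\le C\sqrt n\,q^\zeta$. Also, $P_1(|B-z_1|\le6q^\zeta)\ge0.8$.

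Under the law of $(Z,T(2Z))$, the statistic $A$ is distributed as under $P_2$ and $B$ as under $P_1$. Hence $|A-B|\le C\sqrt n\,q^\zeta$ with probability at least $0.7$. But the QTE is now at least $q$, so $A-B\ge q/2$ with probability at least $0.9$. The two events intersect, and so $q^{1-\zeta}\le C\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Put $\eta=1/(r\sqrt k)$. Then $\sqrt{S/n}=rS\eta$, $t^{-\beta}=o(\eta)$ and $\wh b=O_p(\eta)$.

We first linearize the estimating equations. By \eqref{eq:G}, the matrix $\partial_b\wt\Psi(0)$ differs from its mean by $O_p(rS/\sqrt k)$. Moving from $0$ to $b$ and replacing the true weights by the estimated ones changes it by at most $Cr(|b|+\xi_n)N_t$. Together with Lemma~\ref{lem:pop}, this gives, for every fixed $M$,
\[
\sup_{|b|\le M\eta}\big|\partial_b\wh\Psi(b)/(rS)-J\big|=o_p(1).
\]
In particular, $\wh J=rS\{J+o_p(1)\}$. Let $Z_n=\sqrt{n/S}\,\{\wt\Psi(0)-\Psi(0)\}$. Both $\Psi(0)$ and $\xi_nN_t$ are $o_p(\sqrt{S/n})$. Therefore, uniformly over bounded $u\in\R^2$,
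\[
\sqrt{n/S}\;\wh\Psi(\eta u)=Z_n+Ju+o_p(1).
\]
Taking $u=-J^{-1}Z_n$ shows that the infimum of the criterion is $o_p(\sqrt{S/n})$. The allowed error $1/n$ is also $o(\sqrt{S/n})$. Hence
\[
\wh b/\eta=-J^{-1}Z_n+o_p(1).
\]

We next study the covariance. Let $\psi_i$ be the summands of $\wt\Psi(0)$, and let $\Omega_n=\E[\psi_i\psi_i^T]/S$. This matrix is bounded, and $Z_n$ has covariance $\Omega_n+o(1)$. Since $w_{i0}w_{i1}=0$ and $w_{i0}^2\ge w_{i0}$,
\[
S\,\Omega_n\succeq\E[UU^T],\qquad U=\big(\Phi(Y(0)/t),\ \Phi(Y(0)/(16t))\big)^T .
\]
The vector $U$ equals $(1,0)^T$ on $\{8t<Y(0)\le16t\}$ and $(1,1)^T$ on $\{Y(0)>128t\}$. Both events have probability at least $cS$, so the eigenvalues of $\Omega_n$ stay away from zero.

By Chebyshev's inequality, $k^{-1}\sum_i\psi_i\psi_i^T=\Omega_n+o_p(1)$. By \eqref{eq:G}, $|\wh\psi_i-\psi_i|$ is at most $C(\xi_n+|\wh b|)$ times the $i$-th summand of $N_t$. The same limit therefore holds with $\wh\psi_i$, and
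\[
\wh\Sigma/\eta^2=J^{-1}\Omega_nJ^{-T}+o_p(1).
\]

Every subsequence has a further subsequence along which $J$, $\Omega_n$ and $x(y_n)/|x(y_n)|$ converge, the two matrices to invertible limits. The summands of $Z_n$ are bounded by $C/\sqrt k$, so the Lindeberg theorem applies. It follows that, along the full sequence,
\[
\frac{\wh b^Tx(y_n)}{\wh\sigma(y_n)}\xrightarrow{D}\mathcal N(0,1),\qquad\wh b^T\wh\Sigma^{-1}\wh b\xrightarrow{D}\chi_2^2 .
\]
With probability tending to one, $\inf_{y\ge t}\wh\sigma(y)\ge c\eta$. The remainder in \eqref{eq:decomp} is thus $o_p(\wh\sigma(y))$ uniformly in $y\ge t$, which proves the first claim. The second follows from the Cauchy--Schwarz bound $|\wh b^Tx(y)|\le(\wh b^T\wh\Sigma^{-1}\wh b)^{1/2}\,\wh\sigma(y)$. \qed

\end{document}
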